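\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\title{\bf\Large A constraint generation method for nearly minimax shape-constrained convex regression in nearly linear time in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares estimator of a convex function from $n$ observations in $\R^d$ is defined by $n(n-1)$ constraints, and its worst-case rate is suboptimal for $d\geq5$. This paper shows that a different estimator, defined by $O(n/\log n)$ constraints, is nearly optimal in every fixed dimension. We assume that the covariates have a density bounded below on a known polytope or ellipsoid, that the function is bounded, and that the noise is sub-Gaussian, all with known bounds. Each constraint bounds the function by a local average of the responses. A constraint generation method learns the shapes of the averaging regions in $O(\log n)$ rounds and $O(n\log^2n)$ arithmetic operations. The estimator is convex and obeys any prescribed monotone, box or Lipschitz constraint. Its squared $L^2$ error is $O((\log n/n)^{4/(d+4)})$ if the domain is a polytope or a bound on the subgradients is prescribed. This is the minimax rate up to the logarithm. For $d\geq5$, the best previous running time known to us for a nearly minimax estimator is $n^{O(d)}$. On polytopes the estimator also adapts to piecewise affine functions and to unknown low-dimensional index structure. When only convexity is imposed, its error at every interior point is within a factor $O(\sqrt{\log n})$ of a local lower bound for Gaussian noise and bounded design density. The hidden constants grow rapidly with $d$.
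\end{abstract}

\section{Introduction}
\label{sec:intro}
In many regression problems, theory determines the shape of the regression function but not its form. Production functions are concave and monotone \cite{hildreth}, and option prices are convex with bounded slopes \cite{aitsahalia}. Convex regression uses such information in place of a parametric model.

Let $Y_i=\psi(X_i)+\varepsilon_i$, $i=1,\ldots,n$, where $\psi$ is an unknown convex function on $\Omega\subset\R^d$. Following Lin, Sun and Toh \cite{lst}, we say that $\psi$ has Property $\mathcal S$ if its subgradients on $\inte\Omega$ lie in a given closed convex set $\cD$. Besides $\cD=\R^d$, the main examples are
\begin{enumerate}[label=(S\arabic*),noitemsep]
\item (monotone constraint) $\cD=\{\xi\mid \xi_{K_1}\geq0,\ \xi_{K_2}\leq0\}$ for index sets $K_1,K_2$;
\item (box constraint) $\cD$ is a bounded box;
\item (Lipschitz constraint) $\cD$ is a ball in some norm.
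\end{enumerate}
The least squares estimator is obtained from the problem \cite{kuosmanen,seijo,lst}
\begin{equation}\label{eq:qp}
\min_{\theta,\xi}\ \Big\{\frac12\|\theta-Y\|^2\ \Big|\ \theta_i\geq\theta_j+\langle\xi_j,X_i-X_j\rangle,\ \ \xi_j\in\cD,\ \ 1\leq i,j\leq n\Big\}.
\end{equation}

The first difficulty with \eqref{eq:qp} is its size. It has been attacked by operator splitting \cite{mazumder} and by constraint generation \cite{balazs,bertsimas,lst}. The method of \cite{lst} solves instances with $n=10^5$ in at most five rounds, but every round scans all $n^2$ pairs. Senapati and Blanchet \cite{senapati} recently asked how far the number of constraints can be reduced without losing the statistical rate. For bounded Lipschitz $\psi$ and $d>4$, they showed that $n^{2-1/(2d-1)}$ nearest neighbor constraints suffice, up to logarithms.

The second difficulty is that this rate is not the best one. For Lipschitz convex functions, and for bounded convex functions on a polytope, the minimax squared error is of order $n^{-4/(d+4)}$. Kur et al.\ \cite{kggs} proved that the worst-case risk of least squares is $n^{-2/d}$, up to logarithms, when $d\geq5$. Least squares over maxima of a limited number of affine functions is nearly minimax \cite{balazs,hanwellner}, but it is a nonconvex problem. The adaptive partitioning method of Hannah and Dunson \cite{hannah} is fast, but no optimal rate is known for it. Kur and Putterman \cite{kp} gave the first nearly minimax estimator for $d\geq5$ that runs in polynomial time, namely $n^{O(d)}$.

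In this paper, we remove both difficulties at once. We do not solve \eqref{eq:qp}. By Jensen's inequality, each group of observations gives an upper confidence bound for $\psi$ at the centroid of the group. Our estimator is the largest convex function with Property $\mathcal S$ that obeys a collection of such bounds. A bound is informative when its group is large and $\psi$ is nearly affine on it. Such groups can be very thin, with unknown orientations, and the algorithmic task is to find them. The data-driven Lipschitz method of \cite{lst} attaches to each observation a number estimated from its neighbors. We attach a matrix, which describes the shape of a neighborhood, and we update it in every round.

Our contributions are the following. They hold for fixed $d$, a known polytope or ellipsoid $\Omega$, a design density bounded below, bounded $\psi$ and sub-Gaussian noise, with known bounds (Assumption \ref{ass:main}).
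\begin{itemize}[noitemsep,topsep=2pt]
\item[1] We give a method that generates $O(n/\log n)$ constraints in $O(n\log^2n)$ operations. With high probability, the error of the resulting estimator at every interior point is bounded by a local bias--variance trade-off over neighborhoods of all shapes (Theorem \ref{thm:main}).
\item[2] We deduce the squared $L^2$ error $O((\log n/n)^{4/(d+4)})$ whenever $\cD$ is bounded or $\Omega$ is a polytope. On a polytope, only $n^{d/(d+4)}$ constraints are generated, up to logarithms. There the rate improves automatically, again up to logarithms, to $k/n$ if $\psi$ is affine on each of $k$ simplices covering $\Omega$, and to $n^{-4/(s+4)}$ if $\psi$ is a Lipschitz function of $s$ unknown linear forms (Theorem \ref{thm:rates}).
\item[3] For $\cD=\R^d$, Gaussian noise and a bounded design density, we show that the pointwise bound is optimal up to a factor $O(\sqrt{\log n})$, in the two-point sense (Theorem \ref{thm:lower}).
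\end{itemize}
These are complexity results. The constants in our analysis are very large, and we make no claim about practical running times.

Several ideas come from earlier work. Multiscale confidence bounds for convex functions are due to D\"umbgen \cite{dumbgen} for $d=1$; see \cite{datta} for a multivariate version. The local two-point benchmark is that of Cai and Low \cite{cailow}. Alternating between estimating a function and estimating the shape of a smoothing window is the structural adaptation principle of \cite{hjps}. Our neighborhoods are a functional form of Macbeath regions \cite{macbeath}. Hierarchies of these regions, with overlap and counting bounds like Propositions \ref{prop:macbeath} and \ref{prop:volume}, are used to approximate a known convex body in \cite{afm,am}. The new step is to construct such a hierarchy from noisy observations, with a bounded number of updates per observation and round, and with no loss accumulating over the rounds.

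Section \ref{sec:framework} defines the estimator. Section \ref{sec:cgm} presents and analyzes the constraint generation method. Section \ref{sec:rates} derives the rates and the lower bound, and Section \ref{sec:conclusion} concludes the paper.

\paragraph{Notation.} We write $Q=[-1,1]^d$ and $\lambda=(\log n)/n$, with $n\geq3$. For $S\subset\R^d$, $|S|$ is its volume and $S^\circ$ its polar. A symmetric body is a compact convex set $S=-S$ with nonempty interior. We put $\|f\|_{L^2}^2=\int_\Omega f^2\,dx$. Convex functions equal $+\infty$ outside their domains. A tangent of $f$ at $x$ is an affine minorant of $f$ that agrees with $f$ at $x$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d$, $\Omega$ and the number $a$ below. We count arithmetic operations on real numbers, including comparisons, roots, logarithms and rounding.

\section{A framework for estimation from averaged constraints}
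\label{sec:framework}
We work under the following conditions.
\begin{assumption}\label{ass:main}
\begin{enumerate}[(i),noitemsep]
\item $\Omega$ is a known full-dimensional polytope or ellipsoid. The $X_i$ are independent with a common density on $\Omega$ that is at least a known number $a>0$.
\item $\psi$ is convex, $|\psi|\leq1$ on $\Omega$, and $\psi$ has Property $\mathcal S$ for a known $\cD$.
\item Given $X_1,\ldots,X_n$, the errors are independent and satisfy $\mathbb E\exp(s\varepsilon_i)\leq\exp(s^2/2)$ for all $s\in\R$.
\end{enumerate}
\end{assumption}
Other known bounds on $|\psi|$ and on the noise level reduce to these by scaling. The density need not be known or smooth. Since boundary values of $\psi$ play no role, we take $\psi$ to be lower semicontinuous.

Given a finite set $\cW$ of pairs $(Z,U)\in\Omega\times\R$, define for $x\in\Omega$
\begin{equation}\label{P}\tag{P}
\hat\psi(x)=\sup\big\{\phi(x)\ \big|\ \phi\text{ affine},\ \nabla\phi\in\cD,\ \phi\leq1\text{ on }\Omega,\ \phi(Z)\leq U\text{ for all }(Z,U)\in\cW\big\}.
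\end{equation}
If $\Omega$ and $\cD$ are fixed polyhedra, then \eqref{P} is a linear program in $d+1$ variables. It can be solved in time linear in the size of $\cW$ \cite{megiddo}. An ellipsoidal $\Omega$ or $\cD$ contributes one second-order cone constraint.

\begin{proposition}\label{prop:envelope}
The function $\hat\psi$ is convex, has Property $\mathcal S$, and is at most $1$. Moreover:
\begin{enumerate}[(1),noitemsep]
\item If $\psi(Z)\leq U$ for all $(Z,U)\in\cW$, then $\hat\psi\geq\psi$ on $\inte\Omega$.
\item Let $\ell$ be affine. If $x$ is a convex combination of points $Z$ with $(Z,U)\in\cW$ and $U\leq\ell(Z)$, then $\hat\psi(x)\leq\ell(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Convexity and the bound $\hat\psi\leq1$ are clear. We have $\hat\psi(y)-\hat\psi(x)\leq\sup_{\xi\in\cD}\langle\xi,y-x\rangle$ on $\Omega$, so every subgradient at an interior point lies in $\cD$. In (1), the tangents of $\psi$ at interior points are feasible for \eqref{P}. In (2), every feasible $\phi$ is at most $\ell$ at the points $Z$, hence at $x$.
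\end{proof}

To measure how far one can average around a point $x\in\inte\Omega$, we use the symmetric bodies
\[
M(x,w)=\{u\in\R^d\mid \psi(x+u)+\psi(x-u)-2\psi(x)\leq w\},\qquad w>0.
\]
They increase with $w$, satisfy $x+M(x,w)\subset\Omega$, and do not change when an affine function is added to $\psi$. The next proposition holds for any finite, lower semicontinuous convex function on a convex body.

\begin{proposition}\label{prop:macbeath}
Let $x\in\inte\Omega$ and $w>0$, and let $\ell$ be a tangent of $\psi$ at $x$.
\begin{enumerate}[(1),noitemsep]
\item $M(x,sw)\subset sM(x,w)$ for $s\geq1$.
\item $0\leq\psi-\ell\leq sw$ on $x+sM(x,w)$ for $0\leq s\leq1$.
\item If $y\in x+\frac12M(x,w)$, then $\frac13M(x,w)\subset M(y,w)\subset2M(x,w)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $g=\psi-\ell$. Then $g\geq0$, $g(x)=0$ and $M(x,w)=\{u\mid g(x+u)+g(x-u)\leq w\}$. Convexity gives (1) and (2).

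For (3), write $y=x+v/2$ with $v\in M(x,w)$. Let $u\in M(x,w)$. Since $y\pm u/2$ is the midpoint of $x+v$ and $x\pm u$,
\[
g(y+u/2)+g(y-u/2)-2g(y)\leq g(x+v)+w/2\leq3w/2.
\]
By (1), $u/3\in M(y,w)$. Now let $u\in M(y,w)$. Since $x\pm\frac23u=\frac23(y\pm u)+\frac13(x-v)$ and $2g(y)\leq g(x+v)$,
\[
g(x+\tfrac23u)+g(x-\tfrac23u)\leq\tfrac23\big(w+2g(y)+g(x-v)\big)\leq\tfrac43w.
\]
By (1), $u/2\in M(x,w)$.
\end{proof}

An average over $x+M(x,w)$ has bias at most $w$ at its centroid, and its expected number of observations is at least $an|M(x,w)|$. This suggests the target accuracy
\begin{equation}\label{eq:omega}
\omega(x)=\min\Big\{1,\ \inf_{w>0}\Big(w+\sqrt{\lambda/|M(x,w)|}\Big)\Big\}.
\end{equation}

\section{A constraint generation method for \eqref{P}}
\label{sec:cgm}
The method tracks the bodies $M(X_i,w)$ while $w$ decreases geometrically. At $w=4$ they are known, because $|\psi|\leq1$ gives
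\begin{equation}\label{eq:top}
M(x,4)=(\Omega-x)\cap(x-\Omega).
\end{equation}
By Proposition \ref{prop:macbeath}(1), they change by a bounded factor from one round to the next. Hence each observation has to try only a bounded number of shapes. By Proposition \ref{prop:macbeath}(3), neighboring observations try similar shapes, so they can share their local averages.

\subsection{A discrete family of grids}
Let $\cG$ be the set of matrices $G=\Delta V$, where $\Delta$ is diagonal with entries in $\{2^j\mid j\in\mathbb Z\}$ and $V$ is an upper triangular integer matrix with unit diagonal. We call $G\in\cG$ a \emph{grid}. Its \emph{cells} are the sets $G(z+[0,1)^d)$, $z\in\mathbb Z^d$, each of volume $\det G$. Two grids $G,G'$ are \emph{$r$-close} if $GQ\subset rG'Q$ and $G'Q\subset rGQ$. The next two propositions are proved in Appendix \ref{app}.

\begin{proposition}\label{prop:grids}
\begin{enumerate}[(1),noitemsep]
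\item There is $\kappa=\kappa_d\geq1$ such that every symmetric body $S$ admits a grid $G$ with $\kappa^{-1}S\subset GQ\subset S$. If $S$ is a given ellipsoid, $G$ can be found in $O(1)$ operations.
\item The grids that are $r$-close to a given grid can be listed in a number of operations depending only on $d$ and $r$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:event}
There is a constant $C_0=C_0(d,a)$ such that the following event $\mathcal E$ has probability at least $1-1/n$. For every $w\in(0,4]$, every cell $b\subset\Omega$ with $|b|\geq C_0\lambda/w^2$ contains a design point, and the mean of $\{\varepsilon_i\mid X_i\in b\}$ has absolute value at most $w/2$.
\end{proposition}

For $x\in\inte\Omega$, we can compute in $O(1)$ operations an ellipsoid $E_x$ with $E_x\subset M(x,4)\subset K_0E_x$. If $\Omega=\{y\mid\langle p_k,y\rangle\leq\beta_k,\ 1\leq k\leq F\}$, then by \eqref{eq:top} we may take
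\[
E_x=\Big\{u\ \Big|\ \sum_{k=1}^F\frac{\langle p_k,u\rangle^2}{(\beta_k-\langle p_k,x\rangle)^2}\leq1\Big\},\qquad K_0=\sqrt F.
\]
If $\Omega$ is the unit ball and $s=1-\|x\|^2$, we take $E_x=\{u\mid\|u\|^2/s+4\langle x,u\rangle^2/s^2\leq1/4\}$ and $K_0=2$. Other ellipsoids are affine images of the ball.

We now fix, in this order, the constants
\[
K=\big\lceil\max\{d(128\kappa)^d,\kappa K_0\}\big\rceil,\qquad q=48K,\qquad\rho=(8q\kappa)^d,\qquad R=256\kappa\rho.
\]
The accuracy and the smallest cell volume in round $t$ are
\[
w_t=4\rho^{-t},\qquad v_t=C_0\lambda/w_t^2.
\]
We abbreviate $M_t(x)=M(x,w_t)$.

Let $x$ lie in the cell of $G$ with index $z$. The \emph{stencil} of $x$ in $G$ consists of this central cell and the $2^d$ corner cells with indices $z+qe$, $e\in\{-1,1\}^d$. The stencil lies in $x+(q+1)GQ$. If one point $y_e$ is chosen in each corner cell, then
\begin{equation}\label{eq:hull}
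x+(q-1)GQ\subset\operatorname{conv}\{y_e\mid e\in\{-1,1\}^d\}.
\end{equation}
Indeed, for any $p\in\R^d$, choosing $e$ to match the signs of $p$ gives $\langle p,G^{-1}(y_e-x)\rangle\geq(q-1)\|p\|_1$.

The method is stated in Algorithm \ref{alg}. It never searches for the observations that lie in a cell. The observations enter themselves in lists, and a list may therefore be incomplete. The test in Step 2 selects lists that are provably complete, which allows us to reuse the same responses in all rounds.

\begin{algorithm}[ht]
\caption{: Constraint generation method for \eqref{P}}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} Set $\cW=\emptyset$ and $I_0=\{1,\ldots,n\}$. For each $i$, let $G_i^0$ be a grid given by Proposition \ref{prop:grids}(1) for $S=q^{-1}E_{X_i}$.
\FOR{$t=1,2,\ldots$ with $v_t\leq|\Omega|$}
\STATE {\bf Step 1} (average). For $i\in I_{t-1}$, let $\mathcal N_i$ be the set of grids $G$ with $\det G\geq v_t$ that are $96KR$-close to $G_i^{t-1}$. Starting from empty lists, enter $i$ in the list of the cell containing $X_i$ in every $G\in\mathcal N_i$. For each cell $b$ with a nonempty list, compute the means $\bar X_b$ and $\bar Y_b$ over the list.
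\STATE {\bf Step 2} (add constraints). Call a cell $b$ of $G$ \emph{certified} if its list contains an index $j$ with
\begin{equation}\label{eq:cert}
R^{-1}G_j^{t-1}Q\subset GQ\subset\tfrac{q}{64}\,G_j^{t-1}Q.
\end{equation}
For each certified cell, add $(\bar X_b,\ \bar Y_b+w_t/2)$ to $\cW$.
\STATE {\bf Step 3} (update shapes). Say that $i\in I_{t-1}$ \emph{accepts} $G\in\mathcal N_i$ if all cells in the stencil of $X_i$ in $G$ are certified, and some affine function $\ell$ satisfies
\begin{equation}\label{eq:test}
|\bar Y_b-\ell(\bar X_b)|\leq w_t\quad\text{for all cells $b$ of the stencil.}
\end{equation}
Let $I_t$ be the set of indices that accept some grid. For $i\in I_t$, let $G_i^t$ be an accepted grid of largest determinant.
\ENDFOR
\STATE {\bf Output:} $\cW$, which defines $\hat\psi$ through \eqref{P}.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and complexity of the method}
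Our main result is the following.
\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:main}, Algorithm \ref{alg} stops after $O(\log n)$ rounds and $O(n\log^2n)$ operations. On the event $\mathcal E$, which has probability at least $1-1/n$,
\begin{equation}\label{eq:pointwise}
0\leq\hat\psi(x)-\psi(x)\leq C\,\omega(x)\qquad\text{for all }x\in\inte\Omega,
\end{equation}
and the number $m$ of pairs in $\cW$ satisfies
\begin{equation}\label{eq:count}
m\leq C\min\big\{n/\log n,\ n\|\omega\|_{L^2}^2\big\}.
\end{equation}
The constants depend only on $d$, $\Omega$ and $a$.
\end{theorem}

The proof rests on the next proposition. Its essential feature is that the constants in (A) do not depend on $t$. We call a grid $G$ \emph{adapted} to $(x,t)$ if
\begin{equation}\label{eq:adapted}
(4q\kappa)^{-1}M_t(x)\subset GQ\subset(4q)^{-1}M_t(x).
\end{equation}
Such a grid exists by Proposition \ref{prop:grids}(1), and it has $\det G\geq|M_t(x)|/\rho$. In particular,
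\begin{equation}\label{eq:large}
|M_t(x)|\geq v_{t+1}\quad\Longrightarrow\quad\det G\geq v_t.
\end{equation}

\begin{proposition}\label{prop:invariant}
On $\mathcal E$, statements (A) and (B) hold for $t=0$, and all four statements hold for every executed round $t$.
\begin{enumerate}[(A),noitemsep]
\item If $i\in I_t$, then $K^{-1}M_t(X_i)\subset qG_i^tQ\subset32M_t(X_i)$.
\item If $|M_t(X_i)|\geq v_{t+1}$, then $i\in I_t$.
\item Every cell $b$ certified in round $t$ lies in $\Omega$, and its list is $\{k\mid X_k\in b\}$. The mean of $\psi(X_k)$ over this list differs from $\bar Y_b$ by at most $w_t/2$.
\item Let $x\in\inte\Omega$, and let $G$ be adapted to $(x,t)$ with $\det G\geq v_t$. Then all cells in the stencil of $x$ in $G$ are certified in round $t$, and every tangent $\ell$ of $\psi$ at $x$ satisfies \eqref{eq:test}.
\end{enumerate}
\end{proposition}
\begin{proof}
For $t=0$, (B) is trivial, and (A) follows from the initialization and $K\geq\kappa K_0$. Suppose that (A) and (B) hold for $t-1$, and write $G_j=G_j^{t-1}$.

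\emph{Proof of (C).} Let the cell $b$ of $G$ be certified by $j$. By \eqref{eq:cert} and (A), we have $GQ\subset\frac12M_{t-1}(X_j)$. Hence
\[
b\subset X_j+\tfrac12M_{t-1}(X_j)\subset\inte\Omega.
\]
For every $y\in b$, Proposition \ref{prop:macbeath}(3) gives
\begin{equation}\label{eq:similar}
\tfrac13M_{t-1}(X_j)\subset M_{t-1}(y)\subset2M_{t-1}(X_j).
\end{equation}
Combining this with \eqref{eq:cert} and (A), we get
\begin{equation}\label{eq:cellshape}
\tfrac23GQ\subset M_{t-1}(y)\subset2KqR\,GQ,\qquad\text{and so}\qquad|M_{t-1}(y)|\geq\det G\geq v_t.
\end{equation}
Let $X_k\in b$. By \eqref{eq:cellshape} and (B), $k\in I_{t-1}$. By \eqref{eq:similar} and (A), the grids $G_k$ and $G_j$ are $96K$-close. By \eqref{eq:cert} and $R\geq q$, the grids $G_j$ and $G$ are $R$-close. Thus $G\in\mathcal N_k$, and $k$ is in the list of $b$. The last assertion of (C) follows from the definition of $\mathcal E$.

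\emph{Proof of (D).} By \eqref{eq:adapted}, the stencil lies in $x+\frac12M_t(x)\subset\Omega$. On $\mathcal E$, each of its cells $b$ contains a design point $X_j$. Since $M_t(x)\subset M_{t-1}(x)\subset\rho M_t(x)$, Proposition \ref{prop:macbeath}(3) yields
\[
\tfrac13M_t(x)\subset M_{t-1}(X_j)\subset2\rho M_t(x).
\]
By \eqref{eq:adapted}, it follows that
\[
\tfrac{4q}{3}\,GQ\subset M_{t-1}(X_j)\subset8q\kappa\rho\,GQ.
\]
In particular $|M_{t-1}(X_j)|\geq v_t$, so $j\in I_{t-1}$ by (B). Now (A) gives
\[
GQ\subset\tfrac{3K}{4}G_jQ=\tfrac{q}{64}G_jQ,\qquad G_jQ\subset256\kappa\rho\,GQ=R\,GQ.
\]
Hence $G\in\mathcal N_j$, and $j$ certifies $b$. By Proposition \ref{prop:macbeath}(2), $0\leq\psi-\ell\leq w_t/2$ on the stencil. Together with (C), this proves \eqref{eq:test}.

We record a consequence. Let $G^*$ be adapted to $(X_i,t)$ with $\det G^*\geq v_t$. By (D), the central cell of the stencil of $X_i$ is certified, and by (C) its list contains $i$. Thus $i\in I_{t-1}$ and $G^*\in\mathcal N_i$, and by (D) the index $i$ accepts $G^*$.

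\emph{Proof of (B).} This follows from the preceding paragraph and \eqref{eq:large}.

\emph{Proof of (A).} Let $G=G_i^t$, let $\ell$ satisfy \eqref{eq:test}, and put $g=\psi-\ell$. By (C), the mean of $g$ over the design points of each stencil cell lies in $[-2w_t,2w_t]$. So each corner cell contains a point of $\Omega$ where $g\leq2w_t$. By \eqref{eq:hull} and convexity,
\[
g\leq2w_t\quad\text{on }X_i+(q-1)GQ.
\]
The central cell contains a point $y$ with $g(y)\geq-2w_t$. As $2y-X_i\in X_i+2GQ$, we obtain
\begin{equation}\label{eq:fitted}
2w_t\geq g(X_i)\geq2g(y)-g(2y-X_i)\geq-6w_t.
\end{equation}
Therefore $(q-1)GQ\subset M(X_i,16w_t)\subset16M_t(X_i)$, which gives $qGQ\subset32M_t(X_i)$.

For the other inclusion, let $G^*$ be adapted to $(X_i,t)$. If $\det G^*\geq v_t$, then $i$ accepts $G^*$, so $\det G\geq\det G^*$ by maximality. If not, then $\det G\geq v_t>\det G^*$. In both cases \eqref{eq:adapted} gives
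\[
|qGQ|\geq(128\kappa)^{-d}\,|32M_t(X_i)|.
\]
Let $u\in32M_t(X_i)$ and $s=\|(qG)^{-1}u\|_\infty$. The convex set $32M_t(X_i)$ contains $qGQ$ and $\pm u$. It therefore contains a double pyramid over a central section of $qGQ$, with apexes $\pm u$ and volume $(s/d)|qGQ|$. Thus $s\leq d(128\kappa)^d\leq K$, and $M_t(X_i)\subset KqGQ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Running time.} Since $v_t$ grows geometrically from a value of order $\lambda$, there are $O(\log n)$ rounds. By Proposition \ref{prop:grids}(2), a round creates $O(n)$ list entries. Sorting them by their labels $(G,z)$ and locating the stencil cells takes $O(n\log n)$ operations. There are $O(n)$ tests \eqref{eq:cert} and \eqref{eq:test}, each of bounded size.

\emph{Accuracy.} By Jensen's inequality and (C), every certified cell satisfies $\psi(\bar X_b)\leq\bar Y_b+w_t/2$. Proposition \ref{prop:envelope} gives $0\leq\hat\psi-\psi\leq2$ on $\inte\Omega$. Fix $x\in\inte\Omega$ and $w>0$, and put
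\[
w'=\max\Big\{w,\ \rho\sqrt{C_0\lambda/|M(x,w)|}\Big\}.
\]
It suffices to show that $\hat\psi(x)-\psi(x)\leq Cw'$. This is clear if $w'>w_1$. Otherwise, let $t\geq1$ be the largest index with $w_t\geq w'$. Then
\[
v_{t+1}=\rho^2C_0\lambda/w_t^2\leq|M(x,w)|\leq|M_t(x)|\leq|\Omega|.
\]
So round $t$ is executed, and by \eqref{eq:large} statement (D) applies to a grid adapted to $(x,t)$. Let $\ell$ be a tangent at $x$. Each corner cell $b$ contributes a pair $(\bar X_b,U)$ to $\cW$ with $U\leq\ell(\bar X_b)+\frac32w_t$. Since $\bar X_b\in b$, the point $x$ lies in the convex hull of these centroids by \eqref{eq:hull}. Proposition \ref{prop:envelope}(2) gives
\[
\hat\psi(x)-\psi(x)\leq\tfrac32w_t\leq\tfrac32\rho w'.
\]

\emph{Number of constraints.} Fix a round $t$. By \eqref{eq:cellshape}, the grids of all certified cells containing a given point are $3KqR$-close to each other. By Proposition \ref{prop:grids}(2), each point lies in $O(1)$ certified cells. So round $t$ certifies $O(1/v_t)$ cells, and summing over $t$ gives $m=O(1/\lambda)$.

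Next, let $y$ lie in a certified cell $b$. By \eqref{eq:cellshape}, $\sqrt{\lambda/|M_{t-1}(y)|}\leq C\min\{1,w_{t-1}\}$. Treating $w\geq w_{t-1}$ and $w\leq w_{t-1}$ separately in \eqref{eq:omega}, and using \eqref{eq:cellshape} again, we find
\[
\omega(y)^2\geq c\lambda/|M_{t-1}(y)|\geq c'\lambda/|b|.
\]
Hence $\int_b\omega^2\geq c'\lambda$, and round $t$ certifies $O(\lambda^{-1}\|\omega\|_{L^2}^2)$ cells. Summing over the $O(\log n)$ rounds proves \eqref{eq:count}.
\end{proof}

\begin{remark}
Estimates at all design points are available without solving \eqref{P}. Let $t$ be the last round with $i\in I_t$. Put $\theta_i=\ell(X_i)$, where $\ell$ passed the test \eqref{eq:test} for $G_i^t$, and put $\theta_i=0$ if $t=0$. By \eqref{eq:fitted}, (B) and the choice of the round in the proof above, $|\theta_i-\psi(X_i)|\leq C\omega(X_i)$ on $\mathcal E$. These values need not be those of a convex function.
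\end{remark}

\section{Rates of convergence and optimality}
\label{sec:rates}

\subsection{A volume estimate}
Let $f$ be a finite, lower semicontinuous convex function on a convex body $\Omega'\subset\R^d$. Define $M^f(x,w)$ as $M(x,w)$ with $f$ in place of $\psi$. For $x\in\inte\Omega'$, the approximate subdifferential
\[
\partial_wf(x)=\{p\mid f(y)\geq f(x)+\langle p,y-x\rangle-w\ \text{ for all }y\in\Omega'\}
\]
is compact and convex, with nonempty interior. The proof below uses the change of variables $(x,p)\mapsto(x,x+p)$ of Minty \cite{minty}.

\begin{proposition}\label{prop:volume}
\begin{enumerate}[(1),noitemsep]
\item If $P=\partial_wf(x)$, then $w(P-P)^\circ\subset M^f(x,2w)$.
\item Let $W\subset\inte\Omega'$ be measurable, and suppose that $\|p\|\leq\Lambda$ for all $p\in\partial_wf(x)$ and $x\in W$. Then
\[
\int_W\frac{dx}{|M^f(x,2w)|}\leq C_d\,(\Lambda+\operatorname{diam}\Omega')^d\,w^{-d/2}.
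\]
\end{enumerate}
\end{proposition}
\begin{proof}
(1) After subtracting a tangent, we may assume that $f\geq0$ and $f(x)=0$, so that $0\in P$. Let $u\notin M^f(x,2w)$. Replacing $u$ by $-u$ if necessary, we have $f(x+u)>w$. Then $f(x+su)\geq sw-w$ for all real $s$: this is trivial for $s\leq1$ and follows from convexity for $s\geq1$. Since $x$ is an interior point, the Hahn--Banach theorem extends this affine minorant from the line to $\R^d$. We obtain $p\in P$ with $\langle p,u\rangle=w$. So $u$ is not an interior point of $w(P-P)^\circ$. As $M^f(x,2w)$ is closed, (1) follows.

(2) We use the classical inequalities $|S||S^\circ|\geq c_d$ for symmetric bodies $S$, and $|P-P|\leq4^d|P|$; see \cite{schneider}. Together with (1), they give
\[
|M^f(x,2w)|^{-1}\leq C_dw^{-d}|\partial_wf(x)|.
\]
It remains to bound the $2d$-dimensional volume of $\Gamma=\{(x,p)\mid x\in W,\ p\in\partial_wf(x)\}$. Two points of $\Gamma$ satisfy $\langle p-p',x-x'\rangle\geq-2w$. If $x+p=x'+p'$, this means that $\|x-x'\|^2\leq2w$. The map $(x,p)\mapsto(x,x+p)$ preserves volume, and $x+p$ ranges over a subset of a ball of radius $\Lambda+\operatorname{diam}\Omega'$. By Fubini's theorem, the volume of $\Gamma$ is at most $C_d(\Lambda+\operatorname{diam}\Omega')^dw^{d/2}$.
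\end{proof}

\subsection{Global rates}
The same algorithm is used in all four cases of the next theorem. In particular, it is not given the simplices in (3) or the matrix $A$ in (4).

\begin{theorem}\label{thm:rates}
Under Assumption \ref{ass:main}, the following bounds hold on $\mathcal E$.
\begin{enumerate}[(1)]
\item If $\cD\subset\{\xi\mid\|\xi\|\leq L\}$, then $\|\hat\psi-\psi\|_{L^2}^2\leq C(\log n/n)^{4/(d+4)}$.
\item If $\Omega$ is a polytope, then $\|\hat\psi-\psi\|_{L^2}^2\leq C(\log n/n)^{4/(d+4)}$.
\item If $\Omega$ is, up to a null set, a union of $k$ simplices, on each of which $\psi$ is within $\delta\geq0$ of an affine function, then
\[
\|\hat\psi-\psi\|_{L^2}^2\leq C\big(\delta^2+k(\log n)^{d+1}/n\big).
\]
\item If $\Omega$ is a polytope and $\psi(x)=g(Ax)$, where $A\in\R^{s\times d}$ has orthonormal rows and $g:\R^s\to\R$ is convex and $L$-Lipschitz, then
\[
\|\hat\psi-\psi\|_{L^2}^2\leq C\big((\log n)^{d+1}/n\big)^{4/(s+4)}.
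\]
\end{enumerate}
In (1) and (4), $C$ also depends on $L$. In (2)--(4), the number of generated constraints is at most a constant times $n$ times the stated bound.
\end{theorem}
\begin{proof}
Since $\omega\leq1$, we may assume that $n$ is large.

(1) Let $\Omega$ contain the ball of radius $r_0$ about $x_0$. Put $w=\lambda^{2/(d+4)}\leq1/2$ and $W=(1-w)\Omega+wx_0$. Each $x\in W$ is the center of a ball of radius $wr_0$ in $\Omega$, so every $p\in\partial_w\psi(x)$ has $\|p\|\leq L+1/r_0$. By \eqref{eq:omega} and Proposition \ref{prop:volume}(2),
\[
\int_W\omega^2\leq C(w^2+\lambda w^{-d/2})\leq C\lambda^{4/(d+4)}.
\]
Both $\hat\psi$ and $\psi$ are $L$-Lipschitz. Hence the errors at $x\in\Omega$ and at $(1-w)x+wx_0\in W$ differ by at most $2Lw\operatorname{diam}\Omega$. A change of variables and \eqref{eq:pointwise} prove (1).

In the remaining cases we bound $\|\omega\|_{L^2}^2$. By Theorem \ref{thm:main}, this controls both the error and the number of constraints. We first decompose a simplex.

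Every simplex is a union of $C_d$ parallelepipeds. Indeed, each of its points has a barycentric coordinate that is at least $1/(d+1)$. In the other $d$ coordinates, the point lies in a cube of the regular grid of mesh $1/(d(d+1))$ on $\R^d_+$, and this cube lies in the simplex. Next, split $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\geq1$, and their reflections about $1/2$. Taking products and affine images splits each parallelepiped, up to a null set, into \emph{boxes} $B$. The dilation of a box by the factor $2$ about its center stays in the parallelepiped. The boxes of any simplex in $\Omega$ satisfy
\begin{equation}\label{eq:boxes}
\sum_B|B|^{d/(d+4)}\leq C,\qquad\sum_B\min\{|B|,\lambda\}\leq C\lambda(\log n)^d.
\end{equation}
The first sum is bounded by a product of geometric series. For the second, there are $O((\log n)^d)$ boxes whose indices $j$ are all at most $\log_2n$, and the others have total volume $O(1/n)$.

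(2) Triangulate $\Omega$ and fix a box $B$. Map $B$ affinely onto $Q$, and let $f$ be the resulting function on $2Q$. Since $|f|\leq1$, every $p\in\partial_wf(x)$ has $\|p\|\leq3$ when $x\in Q$ and $w\leq1$. The integral in Proposition \ref{prop:volume}(2) is affine invariant, and restricting the domain only shrinks $M(x,2w)$. Hence
\[
\int_B\omega^2\leq C\big(|B|w^2+\lambda w^{-d/2}\big),\qquad0<w\leq1.
\]
If $|B|\geq\lambda$, the choice $w=(\lambda/|B|)^{2/(d+4)}$ gives $\int_B\omega^2\leq C|B|^{d/(d+4)}\lambda^{4/(d+4)}$. If $|B|<\lambda$, the same bound follows from $\omega\leq1$. Now apply the first estimate in \eqref{eq:boxes}.

(3) Let $x$ lie in a box $B$ of one of the simplices, and let $x_B$ be the center of $B$. For $u\in B-x_B$, both points $x\pm u$ lie in the simplex. So $B-x_B\subset M(x,w)$ for every $w>4\delta$, and
\[
\omega(x)^2\leq C\big(\delta^2+\min\{1,\lambda/|B|\}\big).
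\]
Assign almost every $x\in\Omega$ to one box, integrate, and apply the second estimate in \eqref{eq:boxes}.

(4) Let $0<w\leq1$. Restrict $g$ to a ball $\Omega'\subset\R^s$ of radius $1+\operatorname{diam}\Omega$ centered in $A\Omega$. Write $M'(y)=M^g(y,2w)$ and $\gamma=1/(7\kappa_s)$. Consider points $y_1,\ldots,y_k\in A\Omega$ for which the sets $y_l+\gamma M'(y_l)$ are disjoint. These sets have distance at least $1/2$ from the boundary of $\Omega'$, so Proposition \ref{prop:volume}(2) applies to their union with $\Lambda=L+2$. By Proposition \ref{prop:macbeath}(3), each set contributes at least $(\gamma/2)^s$ to the integral. Thus $k\leq Cw^{-s/2}$.

Take a maximal such family. For any $y\in A\Omega$, the set $y+\gamma M'(y)$ meets some $y_l+\gamma M'(y_l)$, say at $z$. Then $M'(y)\subset3M'(z)\subset6M'(y_l)$, and hence $y\in y_l+\kappa_s^{-1}M'(y_l)$. By Propositions \ref{prop:grids}(1) and \ref{prop:macbeath}(2), the set $A\Omega$ is therefore covered by $k$ parallelepipeds, on each of which $g$ is within $2w$ of an affine function. Their preimages in $\Omega$ are polytopes with a bounded number of facets, and each can be split into a bounded number of simplices. The proof of (3) gives
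\[
\|\omega\|_{L^2}^2\leq C\big(w^2+w^{-s/2}(\log n)^{d+1}/n\big).
\]
The choice $w=((\log n)^{d+1}/n)^{2/(s+4)}$ completes the proof.
\end{proof}

\begin{remark}
Replacing each $U$ in $\cW$ by $\max\{U,-1\}$ changes nothing on $\mathcal E$. It keeps $|\hat\psi|$ below a constant depending on $\Omega$ and $\cD$ on the complement of $\mathcal E$. With this change, the error bounds of Theorem \ref{thm:rates} also hold in expectation. If the design density is bounded above, they hold for the prediction risk as well.
\end{remark}

\subsection{A pointwise lower bound}
The rate in Theorem \ref{thm:rates}(1) and (2) matches, up to the logarithm, the known minimax rate over Lipschitz convex functions and over bounded convex functions on a polytope \cite{balazs,hanwellner,kggs}. We now show that \eqref{eq:pointwise} is nearly optimal for individual functions and points.

\begin{theorem}\label{thm:lower}
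Let $\cD=\R^d$, let the errors be standard normal and independent of the design, and let the design density be at most $a'$. For every convex $\psi$ with $|\psi|\leq1/2$ and every $x\in\inte\Omega$, there is a convex $\psi_1$ with $|\psi_1|\leq1$ such that every estimator $T$ satisfies
\[
\max\big\{\mathbb E_\psi|T-\psi(x)|,\ \mathbb E_{\psi_1}|T-\psi_1(x)|\big\}\geq c\,\omega(x)/\sqrt{\log n}.
\]
Here $\omega$ is defined from $\psi$, and $c>0$ depends only on $d$ and $a'$.
\end{theorem}
\begin{proof}
Put $w=\omega(x)/(4\sqrt{\log n})\leq1/4$. Since $2w\leq\omega(x)/2$, \eqref{eq:omega} gives $|M(x,2w)|\leq4\lambda/\omega(x)^2$. Equivalently, $4w^2|M(x,2w)|\leq1/n$.

By John's theorem \cite{schneider}, there are a point $p$ and a centered ellipsoid $E$ with $p+E\subset\partial_w\psi(x)\subset p+dE$. Define
\[
\ell(y)=\psi(x)+w+\langle p,y-x\rangle,\qquad\psi_1=\max\{\psi,\ell\}.
\]
The first inclusion gives $(\ell-\psi)(x+u)\leq2w-\max_{e\in E}\langle e,u\rangle$. So $0\leq\psi_1-\psi\leq2w$ on $\Omega$, and $\psi_1=\psi$ outside $x+2wE^\circ$. The second inclusion and Proposition \ref{prop:volume}(1) give $2wE^\circ\subset4dM(x,2w)$. Hence the Kullback--Leibler divergence between the two laws of the sample is at most
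\[
\tfrac12na'\|\psi_1-\psi\|_{L^2}^2\leq\tfrac12a'(4d)^d.
\]
If two laws have divergence at most $\alpha$, every test between them errs with probability at least $e^{-\alpha}/4$ under one of them \cite[Theorem 2.2]{tsybakov}. Since $\psi_1(x)-\psi(x)=w$, the result follows.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}
Under Assumption \ref{ass:main} and in fixed dimension, a sublinear number of averaged constraints determines a shape-constrained convex estimator that is nearly minimax for Lipschitz functions and for bounded functions on polytopes. These constraints can be generated in nearly linear time. Three questions remain open. The first is whether the logarithm in the global rate can be removed at the same cost. The second is whether the domain can be learned in the same rounds, so that it need not be known. The third is whether a version with moderate constants is competitive with solvers for \eqref{eq:qp} at practical sample sizes.

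\appendix
\section{Proofs of Propositions \ref{prop:grids} and \ref{prop:event}}
\label{app}
\begin{proof}[Proof of Proposition \ref{prop:grids}]
(1) Let $\mathbb B$ be the Euclidean unit ball. By John's theorem, $H\mathbb B\subset S\subset\sqrt d\,H\mathbb B$ for some matrix $H$. After multiplying $H$ on the right by an orthogonal matrix, we may take it to be upper triangular with positive diagonal. Choose $\Delta$ so that the diagonal entries of $\Delta^{-1}H$ lie in $[1,2)$. Subtract integer multiples of lower rows from upper rows, treating the columns from left to right. This yields an upper triangular integer matrix $V$ with unit diagonal such that $V^{-1}\Delta^{-1}H$ has the same diagonal as $\Delta^{-1}H$ and off-diagonal entries in $[-1,1]$. This matrix and its inverse are bounded in terms of $d$. Hence $G=2^{-j}\Delta V$ has the required property for a suitable $j$ depending only on $d$. If $H$ is given, all steps take $O(1)$ operations.

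(2) Let $G'=\Delta'V'$ be $r$-close to $G=\Delta V$. The triangular matrix $G^{-1}G'=V^{-1}(\Delta^{-1}\Delta')V'$ and its inverse have entries in $[-r,r]$. Its diagonal equals that of $\Delta^{-1}\Delta'$, which therefore consists of powers of two in $[1/r,r]$. As $V^{-1}$ and $V'$ are integer matrices, all entries of $G^{-1}G'$ lie in the finite set $2^{-\lceil\log_2r\rceil}\mathbb Z\cap[-r,r]$. It suffices to multiply $G$ by each matrix with such entries and test the product.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:event}]
Cells are intersections of $2d$ halfspaces, so their Vapnik--Chervonenkis dimension is bounded in terms of $d$. Let $\pi_b=\mathbb P(X_1\in b)$, and let $n_b$ be the number of design points in $b$. By the relative deviation inequality \cite[Theorem 5.1]{bbl}, with probability at least $1-1/(2n)$,
\[
\pi_b-n_b/n\leq C_d\sqrt{\pi_b\lambda}\qquad\text{for all cells }b.
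\]
Given the design, the cells cut out at most $n^{C_d}$ subsets of it, by Sauer's lemma. Let $\bar\varepsilon_b$ be the mean of the errors in $b$. Assumption \ref{ass:main}(iii) and a union bound show that, with probability at least $1-1/(2n)$,
\[
|\bar\varepsilon_b|\leq C_d\sqrt{(\log n)/n_b}\qquad\text{for all cells with }n_b\geq1.
\]
Suppose that both estimates hold. Let $b\subset\Omega$ satisfy $|b|\geq C_0\lambda/w^2$ with $w\leq4$. Then $\pi_b\geq aC_0\lambda/16$. If $aC_0$ is large enough in terms of $d$, the first estimate gives $n_b\geq n\pi_b/2\geq aC_0(\log n)/(2w^2)$. The second then gives $|\bar\varepsilon_b|\leq w/2$.
\end{proof}

\end{document}
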